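# A Hybrid Extragradient Method for Possibly Inconsistent Systems of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Common Solutions to Variational Inequalities Problem for monotone Lipschitz mappings in Hilbert space, without assuming that it has a solution. We extend the algorithm of Censor, Gibali, Reich and Sabach by means of a radius $R>0$ and prove that the iterates converge strongly for every such problem. If a common solution lies within distance $R$ of the starting point, they are the iterates of the original algorithm. Otherwise, provided that each inequality is solvable on its own, the limit is a uniquely determined compromise between the solution sets. Given a bound on the distance to a least-squares solution, this compromise can be made optimal up to any factor larger than one. A restarted version needs no such bound. It converges strongly to the nearest least-squares solution, if there is one, whenever the problem is consistent or a local Hölder error bound holds. Finally, we prove two impossibility results in $\mathbb R^3$ for methods based on evaluations of the mappings. No such method converges to an exact least-squares solution for all problems on a cube. No such method both solves all consistent unconstrained problems and stays bounded on all inconsistent ones.

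**Keywords:** Extragradient method · Hybrid method · Inconsistent problem · Least-squares solution · Variational inequality

**MSC:** 47H05 · 47J20 · 47J25 · 65K15 · 90C25

## 1 Introduction

This paper is about the *Common Solutions to Variational Inequalities Problem* (CSVIP) of Censor, Gibali, Reich and Sabach [8], in the case where a solution need not exist.

**Problem 1.1** *Let $\mathcal H$ be a real Hilbert space. For $i=1,\dots,N$, let $K_i\subseteq\mathcal H$ be nonempty, closed and convex, let $A_i:\mathcal H\to\mathcal H$, and put*
$$S_i:=\mathrm{SOL}(A_i,K_i)=\{s\in K_i:\langle A_is,x-s\rangle\ge0\text{ for all }x\in K_i\}.$$
*Find a point of $F:=\bigcap_{i=1}^NS_i$.*

The main result of [8], Theorem 3.6, says that a hybrid extragradient algorithm converges strongly to the projection $P_F(x^1)$ of its starting point. It assumes that the mappings are monotone and Lipschitz continuous and that $F\neq\emptyset$. It is stated for set-valued mappings, but its hypotheses force them to be single-valued (Remark 2.1).

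The assumption $F\ne\emptyset$ is restrictive, because unrelated problems have no reason to share a solution. When it fails, the natural substitute is the following problem.

**Problem 1.2** *Given weights $\omega_i>0$ with sum one, find a minimizer of*
$$\Phi(x):=\sum_{i=1}^N\omega_i\,d(x,S_i)^2.\tag{1.1}$$

We call the minimizers *least-squares solutions* and denote their set by $G$. We put $d(x,\emptyset)=+\infty$, and $G=\emptyset$ if some $S_i$ is empty. If $F\neq\emptyset$, then $G=F$. The difficulty is that the sets $S_i$ are unknown, so neither $\Phi$ nor its gradient can be evaluated.

**Example 1.3** ***Conflicting objectives.*** If $A_i=\nabla f_i$ with $f_i$ convex, then $S_i$ is the set of minimizers of $f_i$ on $K_i$. Problem 1.2 asks for a decision that is as close as possible to being optimal for each of the $N$ objectives.

**Example 1.4** ***Adding the mappings solves a different problem.*** Let $\mathcal H=K_1=K_2=\mathbb R$, $A_1x=\delta x$ with $\delta>0$, and $A_2x=x-1$. With equal weights, $G=\{1/2\}$ for every $\delta$. The zero of $A_1+A_2$ is $1/(1+\delta)$, which depends on the arbitrary scale of $A_1$.

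Our aim is to remove the assumption $F\ne\emptyset$ from [8, Theorem 3.6]. For monotone Lipschitz mappings we prove three results.

First, Algorithm 3.1, which depends on a radius $R$, always converges strongly (Theorem 3.4). If $d(x^1,F)\le R$, it produces the same iterates as the algorithm of [8], so the theorem of [8] is a special case. If $d(x^1,F)>R$ and all the $S_i$ are nonempty, its limit is the unique minimizer of
$$\frac{\Phi(x)}{R^2-\|x-x^1\|^2}\qquad\text{subject to }\|x-x^1\|<R.\tag{1.2}$$
No error bound, compactness or constraint qualification is needed, and $G$ may be empty or contain many points. Given a bound on $d(x^1,G)$ and any $\eta>0$, a suitable $R$ makes the value of $\Phi$ at the limit at most $(1+\eta)\min\Phi$ (Corollary 3.9).

Second, restarting with $R=1,2,\dots$ gives strong convergence to $P_G(x^1)$ for every consistent problem. The same holds for every inconsistent problem with $G\ne\emptyset$ that satisfies a local Hölder error bound (Theorem 4.3).

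Third, these restrictions cannot simply be dropped (Theorem 4.5). For general problems, no method based on evaluations of the mappings, even a randomized one, achieves $\eta=0$. Nor can such a method solve all consistent problems, however distant their solutions, and also converge on all inconsistent ones.

Subsection 1.1 compares these results with the literature, and Section 2 collects the tools. Section 3 contains the algorithm and its convergence proof, which is divided into Claims. Section 4 treats exact least-squares solutions, and Section 5 gives applications.

### 1.1 Relation with previous work

1. The algorithm of [8] combines Korpelevich's extragradient step [20] with Haugazeau's outer approximation step [16]; see also [12]. Later variants simplify the step, as in Hieu, Anh and Muu [17], or treat countable families in Banach spaces, as in Uba [23]. They keep the assumption $F\neq\emptyset$. Without it, Haugazeau's scheme either breaks down or diverges in norm; see Bauschke and Combettes [4].

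2. When the projections $P_{S_i}$ are available, Problem 1.2 is well understood. See Iusem and De Pierro [18], Bauschke and Borwein [3], Combettes [11], and the review [10]. In the CSVIP these projections are not available.

3. Combettes and Glaudin [13] relax inconsistent common zero problems by averaging resolvents. As in Example 1.4, the relaxed solutions depend on the mappings and not only on the sets $S_i$.

4. Aharoni, Censor and Jiang [1] find a best approximation pair for two polyhedra, using only projections onto the defining half-spaces. Censor, Mansour and Reem [9] do so for two intersections of convex sets, under conditions that hold for compact, strictly convex sets in Euclidean space. These works are the closest to ours in aim; see Subsection 5.2.

5. In a product space, Problem 1.2 is a hierarchical problem whose upper-level objective is not strictly convex. For such problems, convergence of the whole sequence is known under additional uniqueness, growth or summability hypotheses; see, e.g., [2, 7, 25]. Theorem 4.3 is a result of this kind, whereas Theorem 3.4 needs no such hypothesis. Zhang et al. [26] rule out uniform complexity bounds for zero-respecting methods in convex bilevel optimization. Theorem 4.5 rules out even convergence without a rate.

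6. We borrow the product space from Pierra [22], the parametric treatment of a quotient from Dinkelbach [14], and the use of aggregated cuts with increasing lower bounds from level methods [19]. Regularization by a multiplicative factor appears in inverse problems [24]. The proof of Theorem 4.5 combines hidden-information arguments in the style of [21] with a diagonal argument in the style of Gold [15].

To our knowledge, Algorithm 3.1, its unconditional convergence and Theorem 4.5 are new.

## 2 Preliminaries

We use standard facts from [5]. The projection onto a nonempty, closed and convex set $K$ is characterized by $P_Kx\in K$ and
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\quad\text{for all }y\in K.\tag{2.1}$$
If $J:\mathcal H\to\mathcal H$ is nonexpansive, then its fixed point set is closed and convex. Moreover, $p^n\rightharpoonup p$ and $p^n-Jp^n\to0$ imply $Jp=p$ (Browder's demiclosedness principle).

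**Remark 2.1** The mappings in [8] are monotone and $\alpha$-Lipschitz in the Hausdorff metric, with nonempty, closed, convex and bounded values on all of $\mathcal H$. Such a mapping $A$ is single-valued. Indeed, let $u,u'\in A(x)$ and $0<\theta<1/\alpha$. There is $v\in A(x+\theta(u'-u))$ with $\|v-u\|\le\alpha\theta\|u'-u\|$. Monotonicity gives $\langle v-u',u'-u\rangle\ge0$, so
$$\|u'-u\|^2\le\langle v-u,u'-u\rangle\le\alpha\theta\|u'-u\|^2 .$$
Hence $u=u'$.

In the next two claims, $K$ is nonempty, closed and convex, $A:\mathcal H\to\mathcal H$ is monotone and $\alpha$-Lipschitz, and $S=\mathrm{SOL}(A,K)$. For a fixed $a\in(0,1/\alpha)$ we define the *residual*
$$r(p):=\|p-P_K(p-aAp)\|.\tag{2.2}$$
It is continuous, and by (2.1) its zero set is $S$.

**Claim 2.2** *(i) The set $S$ is closed and convex. If $p^n\rightharpoonup p$ and $r(p^n)\to0$, then $p\in S$.*

*(ii) If $s\in S$, $p\in\mathcal H$ and $p'$ lies on the segment $[s,p]$, then*
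$$r(p')^2\le\frac{16}{1-a\alpha}\,\|p-s\|\,r(p).$$

**Proof.** Let $Jp$ be the fixed point of the contraction $q\mapsto P_K(p-aAq)$. By (2.1) and monotonicity, $\|Jp-Jq\|^2\le\langle p-q,Jp-Jq\rangle$, so $J$ is nonexpansive. Since $\|Jp-P_K(p-aAp)\|\le a\alpha\|Jp-p\|$, we have
$$(1-a\alpha)\|p-Jp\|\le r(p)\le2\|p-Jp\|.\tag{2.3}$$
Thus $S$ is the fixed point set of $J$, and (i) follows.

For (ii), write $p'=(1-\theta)s+\theta p$, $L=\|p-s\|$ and $\delta=\|p-Jp\|$. Note that $\delta\le2L$. Then
$$\begin{aligned}\|Jp'-p'\|^2&=(1-\theta)\|Jp'-s\|^2+\theta\|Jp'-p\|^2-\theta(1-\theta)L^2\\&\le(1-\theta)\theta^2L^2+\theta\big((1-\theta)L+\delta\big)^2-\theta(1-\theta)L^2\\&=2\theta(1-\theta)L\delta+\theta\delta^2\le4L\delta.\end{aligned}$$
Now apply (2.3) at $p'$ and at $p$. ■

The next claim is the usual extragradient estimate [8, 20].

**Claim 2.3** *Let $a\le\lambda<1/\alpha$, $0<\gamma\le1/2$ and $p\in\mathcal H$. Put $y=P_K(p-\lambda Ap)$, $z=P_K(p-\lambda Ay)$ and*
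$$C=\{q\in\mathcal H:\langle p-z,p-q\rangle\ge\gamma\|p-z\|^2\}.$$
*Then $S\subseteq C$, and for every $q\in C$,*
$$\|p-z\|\le\frac{\|p-q\|}{\gamma},\qquad r(p)\le\|p-y\|\le\frac{\|p-z\|}{1-\lambda\alpha}.\tag{2.4}$$

**Proof.** Let $s\in S$. Monotonicity gives $\langle Ay,y-s\rangle\ge0$. Using (2.1) for $z$ and then for $y$, we get
$$\langle p-z,z-s\rangle\ge\lambda\langle Ay,z-s\rangle\ge\lambda\langle Ay,z-y\rangle\ge\langle p-y,z-y\rangle-\lambda\alpha\|p-y\|\|z-y\|.$$
The right-hand side is at least
$$\langle p-y,z-y\rangle-\tfrac12\|p-y\|^2-\tfrac12\|z-y\|^2=-\tfrac12\|p-z\|^2.$$
Hence $\langle p-z,p-s\rangle\ge\frac12\|p-z\|^2$, and $s\in C$.

The first inequality in (2.4) follows from the Cauchy–Schwarz inequality, and the last from $\|y-z\|\le\lambda\alpha\|p-y\|$. Finally, $y$ minimizes $\langle Ap,\cdot\rangle+\|\cdot-p\|^2/(2\lambda)$ over $K$. The point $P_K(p-aAp)$ minimizes the same expression with $a$ in place of $\lambda$. Adding the two minimality inequalities gives $(1/a-1/\lambda)(\|p-y\|^2-r(p)^2)\ge0$. So $r(p)\le\|p-y\|$, the case $\lambda=a$ being trivial. ■

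We now pass to the space $\boldsymbol{\mathcal H}:=\mathcal H^N$ with inner product $\langle\mathbf p,\mathbf q\rangle=\sum_i\omega_i\langle p_i,q_i\rangle$. We identify $x\in\mathcal H$ with $(x,\dots,x)$. This is an isometry, so $\mathcal H$ becomes a closed subspace of $\boldsymbol{\mathcal H}$. For $\mathbf g\in\boldsymbol{\mathcal H}$ put $\bar g:=\sum_i\omega_ig_i$. Then $\langle\mathbf g,x\rangle=\langle\bar g,x\rangle$ and $\|\bar g\|\le\|\mathbf g\|$. With $\mathbf S:=\prod_iS_i$ we have
$$F=\mathbf S\cap\mathcal H,\qquad\Phi(x)=d(x,\mathbf S)^2.$$

**Definition 2.4 (Level and compromise point)** *Fix $x^1\in\mathcal H$ and $R>0$. For a nonempty, closed and convex set $\mathbf D\subseteq\boldsymbol{\mathcal H}$, put*
$$V_{\mathbf D}(t):=\min_{x\in\mathcal H}\Big\{\|x-x^1\|^2+\frac1t\,d(x,\mathbf D)^2\Big\}\quad(t>0),\qquad V_{\mathbf D}(0):=d(x^1,\mathbf D\cap\mathcal H)^2.\tag{2.5}$$
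*The* ***level*** *of $\mathbf D$ is*
$$\tau(\mathbf D):=\min\{t\ge0:V_{\mathbf D}(t)\le R^2\}.$$
*The* ***compromise point*** *$\pi(\mathbf D)$ is the minimizer in (2.5) for $t=\tau(\mathbf D)$ if $\tau(\mathbf D)>0$, and is $P_{\mathbf D\cap\mathcal H}(x^1)$ if $\tau(\mathbf D)=0$.*

**Claim 2.5** *The level $t=\tau(\mathbf D)$ and the point $x=\pi(\mathbf D)$ are well defined, and enlarging $\mathbf D$ does not increase the level. Moreover,*
$$\|x-x^1\|\le R,\qquad d(x,\mathbf D)^2=t\,(R^2-\|x-x^1\|^2),\tag{2.6}$$
$$d(z,\mathbf D)^2\ge t\,(R^2-\|z-x^1\|^2)\quad\text{for all }z\in\mathcal H.\tag{2.7}$$
*If $t>0$, then $\|x-x^1\|<R$, and equality holds in (2.7) only for $z=x$.*

**Proof.** Write $V=V_{\mathbf D}$. For $s>0$, the function minimized in the definition of $V(s)$ is continuous and strongly convex, so it has a unique minimizer $x_s$. For $0<s<s'$,
$$V(s')\le V(s)\le\frac{s'}{s}V(s'),\qquad V(s)\le\min\Big\{V(0),\frac{d(x^1,\mathbf D)^2}{s}\Big\}.$$
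So $V$ is nonincreasing, continuous on $(0,\infty)$, and tends to $0$ at infinity.

Let $L=\lim_{s\downarrow0}V(s)$, so that $L\le V(0)$. If $L<\infty$, then $\|x_s-x^1\|^2\le L$ and $d(x_s,\mathbf D)^2\le sL$. A weak cluster point of $\{x_{1/k}\}$ then lies in $\mathbf D\cap\mathcal H$ and shows that $V(0)\le L$. Hence $V:[0,\infty)\to[0,\infty]$ is continuous, and $\tau(\mathbf D)$ exists. Enlarging $\mathbf D$ does not increase $V$, so it does not increase the level.

If $t=0$, then (2.6) and (2.7) are obvious. If $t>0$, continuity gives $V(t)=R^2$. This yields (2.6), (2.7) and the case of equality. If in addition $\|x-x^1\|=R$, then $x\in\mathbf D$ by (2.6), so $V(0)\le R^2$, contradicting $t>0$. ■

**Claim 2.6** *Let $\mathbf D=\{\mathbf z:\langle\mathbf a_j,\mathbf z\rangle\ge\beta_j,\ j=0,\dots,m\}$ be nonempty. Put $t=\tau(\mathbf D)$, $x=\pi(\mathbf D)$ and $\mathbf p=P_{\mathbf D}(x)$. Then there is $\mathbf g\in\boldsymbol{\mathcal H}$ such that*
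$$x=x^1+\bar g,\qquad\mathbf p=x+t\mathbf g,\qquad\langle\mathbf g,\mathbf z-\mathbf p\rangle\ge0\ \text{ for all }\mathbf z\in\mathbf D.\tag{2.8}$$

**Proof.** If $t>0$, take $\mathbf g=(\mathbf p-x)/t$. The optimality condition in (2.5) is $x-x^1+(x-\bar p)/t=0$, which is the first relation. The third is (2.1).

If $t=0$, then $\mathbf p=x$ is the projection of $x^1$ onto $\{z\in\mathcal H:\langle\bar a_j,z\rangle\ge\beta_j\text{ for all }j\}$. These are finitely many affine constraints, so Lagrange multipliers exist. That is, $x-x^1=\sum_j\mu_j\bar a_j$ with $\mu_j\ge0$ and $\mu_j(\langle\bar a_j,x\rangle-\beta_j)=0$. Take $\mathbf g=\sum_j\mu_j\mathbf a_j$. For $\mathbf z\in\mathbf D$ we get $\langle\mathbf g,\mathbf z-x\rangle=\sum_j\mu_j(\langle\mathbf a_j,\mathbf z\rangle-\beta_j)\ge0$. ■

We call any $\mathbf g$ satisfying (2.8) a *multiplier* of $\mathbf D$.

## 3 The algorithm

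The algorithm keeps a point $p_i^n$ for each inequality. These points coincide as long as the current outer approximation allows a common solution within distance $R$ of $x^1$. After that they separate.

**Algorithm 3.1**

***Initialization:*** *Choose $x^1\in\mathcal H$ and $R>0$. Set $t_1=0$, $\mathbf g^1=0$ and $\mathbf p^1=x^1$.*

***Iterative step:*** *Given $x^n$, $t_n$, $\mathbf p^n$ and $\mathbf g^n$, compute for $i=1,\dots,N$*
$$\begin{cases}y_i^n=P_{K_i}(p_i^n-\lambda_i^nA_ip_i^n),\\ z_i^n=P_{K_i}(p_i^n-\lambda_i^nA_iy_i^n),\\ C_i^n=\{q\in\mathcal H:\langle p_i^n-z_i^n,p_i^n-q\rangle\ge\gamma_i^n\|p_i^n-z_i^n\|^2\},\end{cases}\tag{3.1}$$
*and put*
$$\mathbf W^n=\{\mathbf z\in\boldsymbol{\mathcal H}:\langle\mathbf g^n,\mathbf z-\mathbf p^n\rangle\ge0\},\qquad\mathbf D^n=\mathbf W^n\cap\prod_{i=1}^NC_i^n.$$
*If $\mathbf D^n=\emptyset$, stop, and set $t_m=+\infty$ and $x^m=x^1$ for all $m>n$. Otherwise set*
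$$t_{n+1}=\tau(\mathbf D^n),\qquad x^{n+1}=\pi(\mathbf D^n),\qquad\mathbf p^{n+1}=P_{\mathbf D^n}(x^{n+1}),\tag{3.2}$$
*and let $\mathbf g^{n+1}$ be any multiplier of $\mathbf D^n$.*

As in [8], a step uses two evaluations of each $A_i$, two projections onto each $K_i$, and $N+1$ linear inequalities. Subsection 5.4 reduces (3.2) to a problem in $N+1$ real variables and one scalar equation.

We impose the conditions of [8], except for $F\neq\emptyset$. We do not require $\bigcap_iK_i\ne\emptyset$ either.

**Condition 3.2** *Each $A_i$ is monotone and $\alpha$-Lipschitz on $\mathcal H$, where $\alpha>0$.*

**Condition 3.3** *For all $i$ and $n$, $\lambda_i^n\in[a,b]\subset(0,1/\alpha)$ and $\gamma_i^n\in[\varepsilon,1/2]$, where $\varepsilon>0$.*

We write $r_i$ for the residual (2.2) of $(A_i,K_i)$. If $\mathbf S\ne\emptyset$, we put $t_R:=\tau(\mathbf S)$ and $x_R:=\pi(\mathbf S)$. If $\mathbf S=\emptyset$, we put $t_R:=+\infty$ and $x_R:=x^1$.

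**Theorem 3.4** *Under Conditions 3.2 and 3.3, the sequence $\{t_n\}$ generated by Algorithm 3.1 is nondecreasing with limit $t_R$, and $\{x^n\}$ converges strongly to $x_R$. Exactly one of the following cases occurs.*

*(i) $d(x^1,F)\le R$. Then $t_R=0$ and $x_R=P_F(x^1)$, and $\{x^n\}$, $\{y_i^n\}$, $\{z_i^n\}$ are the sequences generated by [8, Algorithm 3.1].*

*(ii) $d(x^1,F)>R$, as is the case when $F=\emptyset$, and all the $S_i$ are nonempty. Then $x_R$ is the unique minimizer of (1.2), and $t_R\in(0,\infty)$ is the minimal value. As soon as $t_n>0$,*
$$\|x^n-x_R\|^2\le R^2\Big(\frac{t_R}{t_n}-1\Big).\tag{3.3}$$

*(iii) Some $S_i$ is empty. Then $t_n\to+\infty$ and $x^n\to x^1$.*

*In cases (i) and (ii) the algorithm never stops, and $\{p_i^n\}$, $\{y_i^n\}$ and $\{z_i^n\}$ converge strongly to $P_{S_i}(x_R)$ for each $i$.*

**Proof.** The proof consists of four claims. The first two refer to the indices $n$ reached before a possible stop.

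**Claim 3.5** *The iterates are well defined, $\mathbf S\subseteq\mathbf D^n\subseteq\mathbf W^n$, and $t_n\le t_R$. Furthermore, $x^n=x^1+\bar g^n$, $\mathbf p^n=x^n+t_n\mathbf g^n$, and*
$$\|\mathbf p^n-x^n\|^2=t_n(R^2-\|x^n-x^1\|^2),\qquad\|x^n-x^1\|^2\le\frac{R^2}{1+t_n}.\tag{3.4}$$

**Proof.** Claims 2.5 and 2.6 show that the step can be carried out whenever $\mathbf D^n\neq\emptyset$. We have $\mathbf W^1=\boldsymbol{\mathcal H}$. If $\mathbf S\subseteq\mathbf W^n$, then $\mathbf S\subseteq\mathbf D^n$ by Claim 2.3, and $\mathbf D^n\subseteq\mathbf W^{n+1}$ by (2.8). The inclusions follow by induction, and Claim 2.5 gives $t_{n+1}\le t_R$.

The three identities are trivial for $n=1$ and follow from (2.6) and (2.8) for $n>1$. The same is true of the inequality in (3.4) when $t_n=0$. If $t_n>0$, then
$$t_n\|\bar g^n\|^2\le t_n\|\mathbf g^n\|^2=R^2-\|\bar g^n\|^2,$$
which is that inequality. ■

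**Claim 3.6** *For all $x\in\mathcal H$ and $\mathbf z\in\mathbf W^n$,*
$$\|(\mathbf z-x)-(\mathbf p^n-x^n)\|^2+t_n\|x-x^n\|^2\le\|\mathbf z-x\|^2-t_n(R^2-\|x-x^1\|^2).\tag{3.5}$$
*If $t_n=0$ and $x\in\mathbf W^n\cap\mathcal H$, then*
$$\|x-x^n\|^2+\|x^n-x^1\|^2\le\|x-x^1\|^2.\tag{3.6}$$
*The sequence $\{t_n\}$ is nondecreasing.*

**Proof.** Put $\mathbf e=(\mathbf z-x)-(\mathbf p^n-x^n)$. Since $\mathbf p^n-x^n=t_n\mathbf g^n$ and $x^n-x^1=\bar g^n$,
$$\begin{aligned}\|\mathbf z-x\|^2&=\|\mathbf p^n-x^n\|^2+2t_n\langle\mathbf g^n,\mathbf e\rangle+\|\mathbf e\|^2,\\ t_n\|x-x^1\|^2&=t_n\|x^n-x^1\|^2+2t_n\langle\mathbf g^n,x-x^n\rangle+t_n\|x-x^n\|^2.\end{aligned}$$
Add these identities. The first terms on the right sum to $t_nR^2$ by (3.4). The middle terms sum to $2t_n\langle\mathbf g^n,\mathbf z-\mathbf p^n\rangle\ge0$. This proves (3.5).

If $t_n=0$, then $\mathbf p^n=x^n$ and
$$\mathbf W^n\cap\mathcal H=W^n:=\{x\in\mathcal H:\langle x^1-x^n,x-x^n\rangle\le0\},\tag{3.7}$$
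which gives (3.6).

If the algorithm stops at step $n$, then $t_{n+1}=+\infty$. Otherwise take $x=x^{n+1}$ and $\mathbf z=\mathbf p^{n+1}\in\mathbf W^n$ in (3.5). By (3.4),
$$\|(\mathbf p^{n+1}-x^{n+1})-(\mathbf p^n-x^n)\|^2+t_n\|x^{n+1}-x^n\|^2\le(t_{n+1}-t_n)(R^2-\|x^{n+1}-x^1\|^2).\tag{3.8}$$
Suppose that $t_{n+1}<t_n$. Then $t_n>0$ and the right-hand side is nonpositive, so $x^{n+1}=x^n$. But $\|x^n-x^1\|<R$ by (3.4), so the right-hand side is negative, which is impossible. ■

Let $t_\infty:=\lim_nt_n\in[0,\infty]$.

**Claim 3.7** *Suppose that $t_\infty<\infty$. Then $\{(x^n,\mathbf p^n)\}$ is bounded, and $p_i^n-y_i^n\to0$ and $p_i^n-z_i^n\to0$ for each $i$. Every weak cluster point of $\{\mathbf p^n\}$ lies in $\mathbf S$, and $t_\infty=t_R$.*

**Proof.** The algorithm does not stop, and boundedness follows from (3.4). We first show that $\mathbf p^{n+1}-\mathbf p^n\to0$.

If $t_\infty=0$, then $\mathbf p^n=x^n$ for all $n$. Summing (3.6) with $x=x^{n+1}$ gives $\sum_n\|x^{n+1}-x^n\|^2\le R^2$. If $t_\infty>0$, the right-hand side of (3.8) tends to zero while $t_n\to t_\infty>0$. So $x^{n+1}-x^n\to0$, and then $\mathbf p^{n+1}-\mathbf p^n\to0$.

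Since $p_i^{n+1}\in C_i^n$, inequality (2.4) and Condition 3.3 show that $\|p_i^n-z_i^n\|$, $\|p_i^n-y_i^n\|$ and $r_i(p_i^n)$ tend to zero. By Claim 2.2(i), the weak cluster points of $\{\mathbf p^n\}$ lie in $\mathbf S$. In particular, $\mathbf S\ne\emptyset$.

Let $(x,\mathbf s)$ be a weak cluster point of $\{(x^n,\mathbf p^n)\}$. By (3.4) and the weak lower semicontinuity of the norm,
$$\|x-x^1\|\le R,\qquad\|\mathbf s-x\|^2+t_\infty\|x-x^1\|^2\le t_\infty R^2.$$
Whether $t_\infty$ is zero or positive, this gives $V_{\mathbf S}(t_\infty)\le R^2$, so $t_R\le t_\infty$. The reverse inequality follows from Claim 3.5. ■

**Claim 3.8** *We have $t_\infty=t_R$ and $x^n\to x_R$. If $\mathbf S\neq\emptyset$, then $\mathbf p^n\to P_{\mathbf S}(x_R)$.*

**Proof.** If $\mathbf S=\emptyset$, then $t_\infty=+\infty$ by Claim 3.7. Hence $x^n\to x^1$, by (3.4) or by the stopping convention.

Let $\mathbf S\ne\emptyset$. By Claim 3.5 the algorithm does not stop and $t_\infty\le t_R<\infty$. So Claim 3.7 applies and $t_\infty=t_R$.

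Suppose that $t_R>0$. Apply (3.5) with $x=x_R$ and $\mathbf z=P_{\mathbf S}(x_R)$, and use (2.6) for $\mathbf S$. We obtain
$$\|(P_{\mathbf S}(x_R)-x_R)-(\mathbf p^n-x^n)\|^2+t_n\|x_R-x^n\|^2\le(t_R-t_n)R^2\to0.$$
This proves both limits, and also (3.3).

Suppose that $t_R=0$. Then $x_R=P_F(x^1)$ and $\mathbf p^n=x^n$. The weak cluster points of $\{x^n\}$ lie in $F$, so $\liminf_n\|x^n-x^1\|\ge\|x_R-x^1\|$. Now (3.6) with $x=x_R$ gives $x^n\to x_R$. ■

It remains to identify the cases. By definition, $t_R=0$ if and only if $d(x^1,F)\le R$. In that case $p_i^n=x^n$, and by (3.7), $x^{n+1}$ is the projection of $x^1$ onto $W^n\cap\bigcap_iC_i^n$. This is the iteration of [8]. In case (ii), the description of $x_R$ and $t_R$ is Claim 2.5 for $\mathbf D=\mathbf S$. Finally, $P_{\mathbf S}(x_R)=(P_{S_i}(x_R))_{i=1}^N$, so the last assertion follows from Claims 3.7 and 3.8. Theorem 3.4 is proved. ■

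We record two consequences. The first measures the quality of the limit.

**Corollary 3.9** *Assume Conditions 3.2 and 3.3. Let $\eta,\varrho>0$, and suppose that $d(x^1,G)\le\varrho$. This holds, in particular, if all the $K_i$ lie in the closed ball of radius $\varrho$ about $x^1$. With $R^2=(1+1/\eta)\varrho^2$, Algorithm 3.1 converges strongly to a point $x_R$ satisfying*
$$\Phi(x_R)\le(1+\eta)\min\Phi.$$
*If $F\neq\emptyset$, then $x_R=P_F(x^1)$.*

**Proof.** By (2.6), and by (2.7) with $z=P_G(x^1)$,
$$\Phi(x_R)\le t_RR^2\le\frac{R^2}{R^2-\varrho^2}\min\Phi=(1+\eta)\min\Phi.$$
If $F\ne\emptyset$, then $G=F$ and case (i) of Theorem 3.4 applies.

Suppose that the $K_i$ lie in the ball. A continuous monotone variational inequality on a nonempty, bounded, closed and convex set has a solution. So $\Phi$ is finite, continuous, convex and coercive, and has a minimizer $x$. This minimizer satisfies $x=\sum_i\omega_iP_{S_i}(x)$, so it lies in the ball. ■

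The second consequence concerns other ways of generating the half-spaces.

**Corollary 3.10** *Let $S_1,\dots,S_N$ be closed and convex subsets of $\mathcal H$, possibly empty. Replace (3.1) by any rule that produces sets $C_i^n\supseteq S_i$, each a closed half-space or $\mathcal H$, with the following property: if $\{p_i^n\}$ is bounded and $d(p_i^n,C_i^n)\to0$, then the weak cluster points of $\{p_i^n\}$ lie in $S_i$. Then $t_n\uparrow t_R$ and $x^n\to x_R$ strongly. If all the $S_i$ are nonempty, then $p_i^n\to P_{S_i}(x_R)$ strongly.*

**Proof.** Apart from the assertions about $y_i^n$ and $z_i^n$, Claims 3.5–3.8 use (3.1) only through these two properties. ■

For example, let $A_i$ be set-valued, and suppose that its sum with the normal cone mapping of $K_i$ is maximal monotone, with resolvent $J_i$. Then one may take $C_i^n=\{q:\langle p_i^n-J_ip_i^n,q-J_ip_i^n\rangle\le0\}$, by firm nonexpansiveness and the demiclosedness principle. No continuity of $A_i$ is needed in this version.

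## 4 Exact least-squares solutions

We now let the radius grow.

**Algorithm 4.1**

***Initialization:*** *Choose $x^1\in\mathcal H$.*

***Iterative step:*** *For $k=1,2,\dots$, run Algorithm 3.1 from $x^1$ with $R=k$ until the first $n$ for which $\max_ir_i(p_i^n)\le2^{-k}$. Set $(\hat x^k,\hat{\mathbf p}^k,\hat t_k):=(x^n,\mathbf p^n,t_n)$.*

If all the $S_i$ are nonempty, each run is finite by Theorem 3.4. When $G\neq\emptyset$, we write $x^\dagger:=P_G(x^1)$ and $s_i^\dagger:=P_{S_i}(x^\dagger)$.

**Condition 4.2** *There are $c,\nu>0$ such that, for each $i$, $d(p,S_i)\le c\,r_i(p)^\nu$ for all $p$ in a neighborhood of $s_i^\dagger$.*

The algorithm does not use $c$, $\nu$ or the neighborhoods. The condition holds whenever $\mathcal H$ is finite-dimensional and the $A_i$ and $K_i$ are semialgebraic. Indeed, $r_i$ and $d(\cdot,S_i)$ are then continuous semialgebraic functions with the same zeros, so the Łojasiewicz inequality [6, Corollary 2.6.7] gives such a bound on every ball.

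**Theorem 4.3** *Assume Conditions 3.2 and 3.3, and let $G\ne\emptyset$. If $F\neq\emptyset$, or if Condition 4.2 holds, then $\{\hat x^k\}$ converges strongly to $P_G(x^1)$.*

**Proof.** Put $L=\|x^\dagger-x^1\|$, $\sigma=\|\mathbf s^\dagger-x^\dagger\|=(\min\Phi)^{1/2}$ and $\sigma_k=\|\hat{\mathbf p}^k-\hat x^k\|$. We first prove that
$$\|\hat x^k-x^\dagger\|^2+\|\hat x^k-x^1\|^2\le L^2+o(1),\qquad\limsup_k\sigma_k\le\sigma.\tag{4.1}$$
If $F\ne\emptyset$, then $\hat t_k=\sigma_k=0$ for $k\ge L$, and (4.1) follows from (3.6).

Let $F=\emptyset$, so that $\sigma>0$. For $k>L$, Claim 3.5 and (2.7) give
$$\frac{\sigma_k^2}{k^2}\le\hat t_k\le\frac{\sigma^2}{k^2-L^2}.\tag{4.2}$$
Thus $\{\sigma_k\}$ is bounded. Since $\|\hat x^k-x^1\|\le k$, we get $\|\hat{\mathbf p}^k-\mathbf s^\dagger\|=O(k)$.

To use the local error bound, we pull these points toward the solution. Put
$$\mathbf q^k=\mathbf s^\dagger+k^{-2}(\hat{\mathbf p}^k-\mathbf s^\dagger),\qquad w^k=x^\dagger+k^{-2}(\hat x^k-x^\dagger),\qquad\delta_k=k^2d(\mathbf q^k,\mathbf S).$$
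Then $\mathbf q^k\to\mathbf s^\dagger$, and $r_i(q_i^k)^2=O(k2^{-k})$ by Claim 2.2(ii). Condition 4.2 therefore gives $k^2\delta_k\to0$. By the minimality of $\sigma$,
$$\sigma\le d(w^k,\mathbf S)\le\|\mathbf q^k-w^k\|+k^{-2}\delta_k\le(1-k^{-2})\sigma+k^{-2}\sigma_k+k^{-2}\delta_k.$$
Hence $\sigma_k\ge\sigma-\delta_k$. For large $k$, this yields $\sigma^2-\sigma_k^2\le2\sigma\delta_k$ and, by (4.2), $\hat t_k\ge\sigma^2/(4k^2)$.

Now (3.5) with $x=x^\dagger$ and $\mathbf z=\mathbf s^\dagger$, together with (3.4), gives
$$\hat t_k\big(\|\hat x^k-x^\dagger\|^2+\|\hat x^k-x^1\|^2-L^2\big)\le\sigma^2-\sigma_k^2.$$
So the expression in parentheses is at most $8k^2\delta_k/\sigma$, which tends to zero. The same inequality gives $\sigma_k^2\le\sigma^2+\hat t_kL^2$, and $\hat t_k\to0$ by (4.2). This proves (4.1).

By (4.1), the sequence $\{(\hat x^k,\hat{\mathbf p}^k)\}$ is bounded. Each of its weak cluster points $(x,\mathbf s)$ satisfies $\mathbf s\in\mathbf S$, by Claim 2.2(i), and $\|\mathbf s-x\|\le\sigma$. So $x\in G$. It follows that $\liminf_k\|\hat x^k-x^1\|\ge L$, and (4.1) gives $\hat x^k\to x^\dagger$. ■

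Next we show that the factor $1+\eta$ in Corollary 3.9, the radius in Theorem 3.4 and the extra hypothesis in Theorem 4.3 reflect limits that apply to all methods. Let $\mathcal H=\mathbb R^3$, with coordinates $(u,v,w)$, and let $N=2$, with any fixed weights. Denote by $\mathcal A$ the class of $1$-Lipschitz gradients of convex functions on $\mathbb R^3$. All data are known except for $A_1\in\mathcal A$.

**Definition 4.4 (Method)** *A* ***method*** *produces query points $q^n$ and iterates $x^n$ in $\mathbb R^3$. Both are functions of a random seed and of the answers $A_1q^1,\dots,A_1q^{n-1}$. These functions are measurable. For a deterministic method, which has no seed, they may be arbitrary.*

There is no limit on memory or computation. Any finite number of evaluations between successive iterates is covered by repeating iterates.

**Theorem 4.5** *(i) Let $K_1=K_2=[-1,1]^3$ and $A_2\equiv(0,1,0)$. Then $G\neq\emptyset$ for every $A_1\in\mathcal A$, but no method converges almost surely to a point of $G$ for every $A_1\in\mathcal A$.*

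*(ii) Let $K_1=K_2=\mathbb R^3$ and $A_2(u,v,w)=(0,v,0)$. Suppose that a method converges almost surely to a point of $F$ for every $A_1\in\mathcal A$ with $F\ne\emptyset$. Then its iterates are almost surely unbounded for some $A_1\in\mathcal A$ with $F=\emptyset$ and $G\neq\emptyset$.*

**Proof.** We place $S_1$ in a plane $w=\zeta$ that the method almost surely never queries. New constraints can then be added to $S_1$ without changing the answers already given.

Let $\ell_1,\ell_2,\dots$ be affine functions on $\mathbb R$ with $|\ell_j(u)|\le1+|u|$. For an irrational $\zeta\in(0,1)$, let $\Delta_k(\zeta)$ be the closed dyadic interval of length $2^{-k}$ that contains $\zeta$. For a sequence $\kappa$ with $0\le\kappa_j\le2^{-j}$, define
$$h_\zeta(w):=\sup_{k\ge1}2^{-k}d(w,\Delta_k(\zeta)),\qquad f_{\zeta,\kappa}(u,v,w):=\max\Big\{h_\zeta(w),\ \sup_{j\ge1}\kappa_j(\ell_j(u)-v)\Big\}.$$
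The function $f=f_{\zeta,\kappa}$ is finite, convex and nonnegative. Its zero set is
$$Z=\{(u,v,\zeta):v\ge\ell_j(u)\text{ whenever }\kappa_j>0\}.$$
Let $\operatorname{prox}_f(q)$ be the minimizer of $f+\frac12\|\cdot-q\|^2$, and put $A_{\zeta,\kappa}:=\mathrm{Id}-\operatorname{prox}_f$. This mapping is the gradient of the Moreau envelope of $f$, and it belongs to $\mathcal A$; see [5]. The envelope is nonnegative and has zero set $Z$. Hence $\mathrm{SOL}(A_{\zeta,\kappa},K_1)=Z\cap K_1$ whenever this intersection is nonempty.

**Claim 4.6** *Let the third coordinate of $q$ differ from $\zeta$, and let $p=(u,v,w)=\operatorname{prox}_f(q)$. Then $f(p)>0$. The value $A_{\zeta,\kappa}(q)$ is unchanged by either of the following modifications:*

*(a) replacing $\zeta$ by a sufficiently close irrational number;*

*(b) replacing zero entries of $\kappa$ by admissible values not exceeding $\delta$, where $\delta<f(p)/(1+|u|+|v|)$.*

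**Proof.** The point $\zeta$ is interior to each $\Delta_k(\zeta)$, so $h_\zeta(\zeta+s)\le2^{-k}|s|$ for small $|s|$. Thus $h_\zeta(\zeta+s)=o(|s|)$. If $f(p)=0$, then $w=\zeta$ and $f(u,v,\zeta+s)=h_\zeta(\zeta+s)$. The subgradient $q-p\in\partial f(p)$ then has third coordinate zero, contrary to the assumption on $q$. So $f(p)>0$.

The relation $q-p\in\partial f(p)$ characterizes $p$ and depends only on the values of $f$ near $p$. It therefore suffices to show that these values do not change.

For (a), take a bounded neighborhood of $p$ on which $f>f(p)/2$. If $m$ is large, then on this neighborhood all terms $2^{-k}d(\cdot,\Delta_k)$ with $k>m$ are at most $f(p)/2$, whatever the value of $\zeta$. The terms with $k\le m$ do not change when $\zeta$ is replaced by an irrational point of $\Delta_m(\zeta)$.

For (b), the new terms are at most $\delta(1+|u'|+|v'|)$ at a point $(u',v',w')$. This bound is smaller than $f$ near $p$. ■

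We say that $\kappa$ has *length* $m$ if $\kappa_j>0$ exactly for $j\le m$.

**Claim 4.7** *Let a method and open sets $O_1,O_2,\dots\subseteq\mathbb R^3$ be given. Suppose that for every $m\ge1$, every irrational $\zeta\in(0,1)$ and every $\kappa$ of length $m$, the iterates for $A_1=A_{\zeta,\kappa}$ almost surely lie in $O_m$ from some index on. Then there are an irrational $\zeta$, a sequence $\kappa$ with all entries positive, and indices $n_1<n_2<\cdots$ with the following property. For $A_1=A_{\zeta,\kappa}$, almost surely $x^{n_m}\in O_m$ for all large $m$.*

**Proof.** Fix $\kappa$ and the seed. Call a query a *hit* if its third coordinate is $\zeta$. Let $B_n$ be the set of those $\zeta$ for which $q^n$ is the first hit. If $\zeta\in B_n$, Claim 4.6(a) shows that the first $n-1$ answers, and hence $q^n$, are the same for all irrational $\zeta'$ near $\zeta$. So no such $\zeta'\ne\zeta$ belongs to $B_n$. Each $B_n$ is therefore discrete, and $\bigcup_nB_n$ is countable.

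Now let $\zeta$ be uniformly distributed and independent of the seed. For each fixed $\kappa$, almost surely there is no hit. All events considered here are measurable. For measurable rules this holds because $(\zeta,q)\mapsto A_{\zeta,\kappa}(q)$ is continuous, $h_\zeta$ depending continuously on the irrational $\zeta$ in the uniform metric. For deterministic rules, each finite part of the run is locally constant in $\zeta$ outside a countable set.

Put $\kappa_1=1/2$ and $n_0=0$. Given $\kappa_1,\dots,\kappa_m$, consider the run for the corresponding sequence of length $m$, and let $f$ be its function. Choose $n_m>n_{m-1}$ so that $x^{n_m}\in O_m$ with probability at least $1-2^{-m}$. By Claim 4.6, the random variable
$$M_m:=\min_{n\le n_m}\frac{f(p^n)}{1+|u^n|+|v^n|},\qquad\text{where }p^n=(u^n,v^n,w^n)=\operatorname{prox}_f(q^n),$$
is almost surely positive. Choose $\delta_m>0$ so that $M_m>\delta_m$ with probability at least $1-2^{-m}$. Let $E_m$ be the intersection of these two events, and set
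$$\kappa_{m+1}=\min\{2^{-m-1},\delta_1,\dots,\delta_m\}.$$

Consider the full sequence $\kappa$ obtained in this way. On $E_m$, Claim 4.6(b) shows that its run agrees with the run of length $m$ up to index $n_m$, so $x^{n_m}\in O_m$. By the Borel–Cantelli lemma, almost surely all but finitely many $E_m$ occur. Fubini's theorem gives an irrational $\zeta$ for which this holds for almost every seed. ■

*Proof of (i).* The set $G$ is nonempty by the proof of Corollary 3.9. Suppose that a method with the stated property exists. Take
$$\ell_j(u)=1-4^{-j}\big(2+(-1)^ju\big).$$
On $[-1,1]$ we have $0<\ell_1<\ell_2<\dots<1$. So if $\kappa$ has length $m$, then
$$S_1=\{(u,v,\zeta):|u|\le1,\ \ell_m(u)\le v\le1\}.$$
The coordinate $v$ has a unique minimizer on $S_1$, and there $u=(-1)^m$. The set $S_2$ is the face $v=-1$ of the cube.

For $N=2$, the least-squares solutions are the points $\omega_1s_1+\omega_2s_2$, where $(s_1,s_2)$ minimizes $\|s_1-s_2\|$ over $S_1\times S_2$. Hence $G$ is a single point, with first coordinate $(-1)^m$. Apply Claim 4.7 with $O_m=\{(-1)^mu>1/2\}$. It gives $A_1\in\mathcal A$ for which the iterates almost surely diverge, a contradiction.

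*Proof of (ii).* Here $S_2=\{v=0\}$. Take $\ell_j(u)=1-u/j$. If $\kappa$ has length $m$, then $F=\{(u,0,\zeta):u\ge m\}\ne\emptyset$. Apply Claim 4.7 with $O_m=\{u>m-1\}$. It gives a mapping for which the iterates are almost surely unbounded and
$$S_1=\{(u,v,\zeta):v\ge\max\{1,1-u\}\}.$$
The distance between this set and $S_2$ equals $1$ and is attained. So $F=\emptyset$ and $G\ne\emptyset$. Theorem 4.5 is proved. ■

## 5 Applications

### 5.1 The Common Fixed Point and Common Minimizer Problems

Let $T_i:\mathcal H\to\mathcal H$ be nonexpansive, with nonempty fixed point sets that need not intersect. Take $K_i=\mathcal H$, $A_i=\mathrm{Id}-T_i$ and $\alpha=2$, so that $S_i=\operatorname{Fix}T_i$. Algorithm 3.1 uses only values of the $T_i$. It converges strongly to a point that depends on these operators only through their fixed point sets.

The same holds for Example 1.3 when the gradients are Lipschitz continuous. In particular, the limit does not change when the objectives are rescaled independently, provided that the step sizes are adjusted to satisfy Condition 3.3.

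### 5.2 The Best Approximation Pair Problem

For $i=1,2$, let $S_i=\bigcap_{j=1}^{m_i}Q_{ij}\ne\emptyset$, where the $Q_{ij}$ are closed and convex. Take $K_i=\mathcal H$, $A_i=\mathrm{Id}-m_i^{-1}\sum_jP_{Q_{ij}}$ and $\omega_1=\omega_2=1/2$. Then $\mathrm{SOL}(A_i,K_i)=S_i$ and $\inf\Phi=d(S_1,S_2)^2/4$.

Suppose that some best approximation pair has its midpoint within distance $\varrho$ of $x^1$, and choose $R$ as in Corollary 3.9. Then $(p_1^n,p_2^n)$ converges strongly to a pair $(s_1,s_2)\in S_1\times S_2$ with
$$\|s_1-s_2\|^2\le4\Phi(x_R)\le(1+\eta)\,d(S_1,S_2)^2.$$
Neither strict convexity nor compactness is needed. Under Condition 4.2, Algorithm 4.1 converges strongly to the midpoint of an exact best approximation pair.

### 5.3 The Hierarchical Variational Inequality Problem

Consider the problem of finding $x^*\in\mathrm{SOL}(A,K)$ such that $\langle Bx^*,x-x^*\rangle\ge0$ for all $x\in\mathrm{SOL}(A,K)$; compare [8, Subsection 4.4]. Take $K=[-1,1]^3$ and $B\equiv(0,1,0)$. The problem then has a solution for every $A\in\mathcal A$.

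For the mappings of length $m$ in the proof of Theorem 4.5(i), the solution is unique and has first coordinate $(-1)^m$. Claim 4.7 thus shows that no method converges almost surely to a solution for every $A\in\mathcal A$. A convergence theorem for hierarchical problems therefore needs some further hypothesis, even for a linear upper objective and a smooth convex lower objective on a cube.

### 5.4 Implementation

Write $\mathbf D^n=\{\mathbf z:\langle\mathbf a_j,\mathbf z\rangle\ge\beta_j,\ j=0,\dots,N\}$. For $t\ge0$, the number $V_{\mathbf D^n}(t)$ is the squared distance from $(x^1,0)$ to the polyhedron $\{(x,\mathbf e):x+\sqrt t\,\mathbf e\in\mathbf D^n\}$. Lagrangian duality gives
$$V_{\mathbf D^n}(t)=\sup_{\mu\in\mathbb R^{N+1}_+}\Big\{2\sum_j\mu_j\big(\beta_j-\langle\bar a_j,x^1\rangle\big)-\Big\|\sum_j\mu_j\bar a_j\Big\|^2-t\Big\|\sum_j\mu_j\mathbf a_j\Big\|^2\Big\}.\tag{5.1}$$
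For $t=0$ this is the dual of the projection problem in [8]. If its value is at most $R^2$, then $t_{n+1}=0$. Otherwise $t_{n+1}$ is the least root of the monotone scalar equation $V_{\mathbf D^n}(t)=R^2$. In both cases, a maximizer $\mu$ of (5.1) at $t=t_{n+1}$ gives $\mathbf g^{n+1}=\sum_j\mu_j\mathbf a_j$, and (2.8) then gives $x^{n+1}$ and $\mathbf p^{n+1}$.

The storage is $O(N)$ vectors and does not grow with $n$. Our proofs assume that these subproblems are solved exactly, and we make no claim about the speed of convergence.
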